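# Almost uniform generation and approximate counting of unlabeled tournaments with a given score sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the isomorphism classes of tournaments with a prescribed score sequence. For every score sequence on $n$ vertices, we show how to generate a class within variation distance $\epsilon$ of uniform, and how to estimate the number of classes within a factor $1\pm\epsilon$. Both algorithms are randomized and run in time polynomial in $n$ and $1/\epsilon$. No regularity assumption is made on the scores.

The algorithms rest on a theorem that locates the symmetries of a random unlabeled tournament. Each vertex is assigned a width, computed from the scores alone. With high probability, every automorphism fixes every vertex whose width exceeds a constant times $\log n$. The logarithmic order is best possible.

## 1 Introduction

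Random structures with prescribed degrees are standard null models in statistics and standard test cases in the theory of sampling. When the vertices are labeled, efficient algorithms are now known for arbitrary degrees. Much less is known when isomorphic structures are identified.

A tournament is an orientation of a complete graph, and the *score* of a vertex is its outdegree. Let $\mathbf s=(s_1,\dots,s_n)$, with $s_1\le\dots\le s_n$, be the score sequence of some tournament. How large is the number $U(\mathbf s)$ of non-isomorphic tournaments with these scores, and can we draw one of them at random? For every $\mathbf s$ we give a fully polynomial randomized approximation scheme for $U(\mathbf s)$. We also give a generator with variation error $\epsilon$ that runs in time polynomial in $n$ and $1/\epsilon$ (Theorem 3).

Kannan, Tetali and Vempala [10] proved that reversing random directed triangles mixes rapidly on labeled tournaments with near-regular scores. In their last section they turn to unlabeled tournaments. They suggest that sampling by score sequence might help to generate them, and they discuss the interchange graph of Guiduli et al. [8], whose vertices are the $U(\mathbf s)$ classes.

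The labeled questions of [10] have since seen much progress. McShine [15] proved rapid mixing for all score sequences, and Fu, Qin and Wang [5] did the same for the chain on bipartite graphs. Exact counting of labeled bipartite graphs with given degrees is #P-complete; see Liu and Meng [12], who also describe independent work of Panova.

A labeled generator does not solve our problem, because it weights each class by the reciprocal of its number of automorphisms. For example, $(1,2,2,2,3)$ has three realizations, with $1$, $1$ and $3$ automorphisms, so the last is drawn with probability $1/7$. Stack $n/5$ copies, each beating all earlier ones. The labeled distribution is then at variation distance $1-e^{-\Omega(n)}$ from the desired one. This example splits into independent parts. In general, regions with many symmetries and regions with none interact through the scores.

Davis [2] counted all unlabeled tournaments on $n$ vertices. Dixon and Wilf [4] generated unlabeled graphs by sampling a graph together with an automorphism, and we use the same device. With degrees prescribed, Wormald [17] generated regular graphs of fixed degree, and Goldberg and Jerrum [6] generated connected multigraphs of bounded degree. The general-purpose Markov chain for sampling orbits can mix slowly [7]. Zhu [18], building on work of Cheng and Xu, counts connected unlabeled graphs of bounded degree exactly in quasipolynomial time. That work records cycle lengths together with residual degrees, as we do in Section 4. We know of no earlier polynomial-time algorithm for unlabeled tournaments with arbitrary scores.

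Our second result says where symmetry can occur. Put
$$c_k=s_1+\dots+s_k-\binom k2,\qquad \omega(v)=\min_{0\le m\le n}\Big(\sqrt{c_m}+\big|m-s_v-\tfrac12\big|\Big).$$
In every realization, $c_k$ is the number of arcs from the first $k$ vertices to the others. We call $\omega(v)$ the *width* of $v$. Theorem 1 states that in all but a fraction $\epsilon$ of the classes, every automorphism fixes every vertex of width greater than $C\ln(n/\epsilon)$, where $C$ is an absolute constant. The closest results are the asymmetry theorems for graphs with given degrees of McKay and Wormald [14] and of Kim, Sudakov and Vu [11]. Those restrict the degrees so that the whole automorphism group is trivial. Ours also applies when the group is typically exponentially large.

The algorithm exploits the following balance. Symmetry survives only near cuts with $c_k=O(\log^2 n)$, and an integer of that size has only polynomially many partitions. We run a dynamic program across these cuts, and treat the stretches between them with the permanent algorithm of Jerrum, Sinclair and Vigoda [9]. No isomorphism test is needed, not even the quasipolynomial one of Babai and Luks [1]. The analysis uses switchings in the style of McKay and Wormald, weighted by the number of automorphisms.

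## 2 The distribution on tournaments

Assume $n\ge3$. Let $\mathcal T$ be the set of tournaments on $V=\{1,\dots,n\}$ in which each $v$ has score $s_v$. We write $x\to y$ if $x$ beats $y$. A *level* is a maximal set of vertices with equal scores; it is an interval $(k,k']$. Let $\Gamma$ be the group of permutations preserving each level, and put
$$\Omega=\{(T,g):T\in\mathcal T,\ g\in\operatorname{Aut}T\}.$$
The isomorphism class of $T$ has $|\Gamma|/|\operatorname{Aut}T|$ members in $\mathcal T$, so it contributes exactly $|\Gamma|$ pairs. Hence
$$|\Omega|=|\Gamma|\,U(\mathbf s),\tag{1}$$
and a uniform pair has a uniform class. Unless stated otherwise, probabilities refer to a uniform $(T,g)\in\Omega$. Thus $T$ has probability proportional to $|\operatorname{Aut}T|$.

A vertex is *fixed* if all automorphisms of $T$ fix it, and *moved* otherwise. We write $\operatorname{Aut}_S T$ for the subgroup fixing $S$ pointwise. We use three known results.

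**(A)** The automorphism group of a tournament on $m\ge1$ vertices has odd order, at most $3^{(m-1)/2}$ (Dixon [3]). In particular, nontrivial orbits and cycles have at least three vertices.

**(B)** For odd $N$, the proportion of labeled tournaments on $N$ vertices that are regular is $r(N)=(1+o(1))\,(2/(\pi N))^{(N-1)/2}(N/e)^{1/2}$ (McKay [13]).

**(C)** The perfect matchings of a bipartite graph on $m$ vertices can be counted within a factor $1\pm\gamma$, with failure probability $\zeta$, in time polynomial in $m$, $1/\gamma$ and $\log(1/\zeta)$. If there are any, one can be generated within variation distance $\zeta$ of uniform in time polynomial in $m$ and $\log(1/\zeta)$ (Jerrum, Sinclair and Vigoda [9]).

Let $L$ be an integer that is at least $\ln n$ and exceeds a sufficiently large absolute constant. Call an event *negligible* if its probability is at most $n^{O(1)}e^{-L}$. All implied constants are absolute. A union of $n^{O(1)}$ negligible events is negligible. In the end we take $L=\Theta(\log(n/\epsilon))$.

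We will twice use the following switching bound. Suppose every $T$ in a set $\mathcal E\subseteq\mathcal T$ admits at least $f$ operations, each producing a $T'\in\mathcal T$ with $|\operatorname{Aut}T'|\ge|\operatorname{Aut}T|/w$. Suppose each $T'$ arises from at most $b$ pairs consisting of a member of $\mathcal E$ and an operation. Summing $|\operatorname{Aut}T'|$ over these pairs gives
$$\Pr(\mathcal E)\le bw/f.\tag{2}$$
If an operation reverses only arcs with both ends in $S$, then $\operatorname{Aut}_ST\subseteq\operatorname{Aut}T'$. So $w$ can be any upper bound on the index of $\operatorname{Aut}_ST$ in $\operatorname{Aut}T$.

**Lemma 1.** *Let $O\subseteq V$. Consider the orientations of the edges meeting $O$ in which each $w\notin O$ loses to a prescribed number of vertices of $O$. If the average score in $O$ is an integer, then no score vector on $O$ is more frequent than the constant one.*

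**Proof.** Take a score vector in which $u\in O$ exceeds $v\in O$ by at least 2. Fix the arcs missing $\{u,v\}$, the arc between $u$ and $v$, and, for every other vertex, how many of $u,v$ beat it. Suppose $m$ vertices lose to exactly one of $u,v$, and the scores require $u$ to beat $i$ of them. Then $i-(m-i)\ge1$, so $\binom m{i-1}\ge\binom mi$. Moving one unit of score from $u$ to $v$ therefore does not decrease the count. Repeat until the vector is constant. $\square$

**Lemma 2.** *There is a constant $N_0\ge64$ such that, for odd $N>N_0$, a uniformly random labeled regular tournament $H$ on $N$ vertices satisfies*
$$\mathbf E\big[\,|\operatorname{Aut}H|\cdot\mathbf 1(|\operatorname{Aut}H|>1)\big]\le e^{-N/8}.$$

**Proof.** Let $h$ be a permutation of odd order moving $m\ge3$ vertices, and put $a=\lceil m/6\rceil$. Taking alternate vertices along its cycles, choose a set $A$ of size $a$ that is disjoint from $hA$. Put $S=A\cup hA$.

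At least $N-3a$ vertices $w$ satisfy $w,hw\notin S$. For such $w$ and $x\in A$, invariance under $h$ determines the arc between $hx$ and $hw$ from the arc between $x$ and $w$. So at most a fraction $2^{-a(N-3a)}$ of the orientations of the edges meeting $S$ are consistent with $h$. By Lemma 1, each is completed to a regular tournament by at most a fraction $r(N-2a)$ of the orientations of the other edges.

For large $N$ we have $N-3a\ge N/3$, and (B) gives $r(N-2a)/r(N)\le2(e\pi N/2)^a\le N^{2a}$. Thus $h\in\operatorname{Aut}H$ with probability at most $(N^22^{-N/3})^a$. At most $N^{6a}$ permutations have a given $a$, so
$$\mathbf E\big[|\operatorname{Aut}H|-1\big]\le\sum_{a\ge1}(N^82^{-N/3})^a .$$
The expectation in the lemma is at most twice this. $\square$

### 2.1 Cells.

Lemma 2 becomes useful for arbitrary scores through a canonical decomposition into regular tournaments.

Let $R$ be a set of at most two vertices. Start from the partition in which the members of $R$ are singletons, and two other vertices lie together when they have the same score and the same arcs to $R$. Split every part according to outdegree within that part, and repeat until nothing changes. The final parts are the *$R$-cells*. Each induces a regular tournament and is mapped to itself by $\operatorname{Aut}_RT$.

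A cell $C$ is *symmetric* if $T[C]$ has a nontrivial automorphism. The group $\operatorname{Aut}_RT$ fixes all other cells pointwise.

The *$R$-skeleton* consists of the cells and the arcs between different cells. Replacing $T[C]$ by another regular tournament changes no score and no step of the splitting. So the tournaments with a given skeleton are obtained by choosing a regular tournament freely on each cell.

When $R$ is not mentioned, it is empty. In that case the cells inside a level depend only on the tournament induced on that level.

**Lemma 3.** *Let $\varphi:V\to[0,1]$ be determined by the $R$-skeleton and vanish on cells with at most $N_0$ vertices. Write $\varphi(C)=\sum_{v\in C}\varphi(v)$. Outside a negligible event,*
$$\sum_{C\ \mathrm{symmetric}}\varphi(C)\le\sum_C\varphi(C)e^{-|C|/16}+16L.$$

**Proof.** Condition on the skeleton. Let $C_1,\dots,C_j$ be cells with more than $N_0$ vertices, with union $S$, and condition also on the arcs inside all other cells. The number $A=|\operatorname{Aut}_{R\cup S}T|$ is now determined, and
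$$A\le|\operatorname{Aut}T|\le n^2A\prod_i|\operatorname{Aut}T[C_i]|.$$
By Lemma 2, all the $C_i$ are symmetric with conditional probability at most $n^2\prod_ie^{-|C_i|/8}$. Averaging, the same bound holds given only the skeleton.

Put $a_C=e^{\varphi(C)/16}-1\le\frac1{16}\varphi(C)e^{|C|/16}$. Expanding the product gives
$$\mathbf E\prod_{C\ \mathrm{symmetric}}(1+a_C)\le n^2\prod_C\big(1+a_Ce^{-|C|/8}\big)\le n^2\exp\Big(\frac1{16}\sum_C\varphi(C)e^{-|C|/16}\Big).$$
Markov's inequality finishes the proof. $\square$

## 3 A Condition for a Vertex to Be Fixed

Put $t=200L$ and $D=10N_0t$. A vertex $w\notin\{u,v\}$ *separates* $u$ and $v$ if it beats exactly one of them. Distinct vertices are *near twins* if fewer than $t$ vertices separate them. We show that moved vertices have near twins, and then that vertices of large width do not.

**Lemma 4.** *Outside a negligible event, every moved vertex has a near twin.*

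**Proof.** Suppose $v$ is moved and has no near twin. Given $T$, the automorphism $g$ moves $v$ with probability at least $2/3$. Its cycle through $v$ then contains no pair of near twins. So it suffices to bound the probability that $g$ has a nontrivial cycle with no near twins in it.

Fix a subset $O$ of a level, of odd size $\ell\ge3$, and condition on $H=T-O$. This determines the number $b_w$ of vertices of $O$ that beat each $w\notin O$. Put
$$\Delta=\{w:0<b_w<\ell\},\qquad Y=2^{\binom\ell2}\prod_{w\in\Delta}\binom\ell{b_w}.$$
Note that $Y\ge3^{|\Delta|}$. Let $G$ be the group of automorphisms of $H$ that preserve the scores $s_w$. It also preserves the $b_w$. Let $G_0$ be the subgroup fixing $\Delta$ pointwise. Applying (A) to $H[\Delta]$ gives $|G|\le Y^{1/2}|G_0|$.

There are $Y$ orientations of the edges meeting $O$ that respect the $b_w$. By Lemma 1, at least $Y/n^\ell$ of them give members of $\mathcal T$. Each element of $G_0$, extended by the identity on $O$, is an automorphism of each of these. So at least $|G_0|Y/n^\ell$ pairs in $\Omega$ extend $H$.

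Now count the pairs in which $O$ is a cycle of $g$. There are at most $n^\ell|G|$ choices of $g$. Given $g$, the tournament $T[O]$ is determined by $(\ell-1)/2\le\frac13\binom\ell2$ arcs. A fixed point $w$ of $g$ has $b_w\in\{0,\ell\}$, so all cycles in $\Delta$ have length at least 3. The arcs between $O$ and such a cycle are determined by those at one vertex of the cycle. Hence each $g$ leaves at most $Y^{1/3}$ tournaments.

The conditional probability that $O$ is a cycle is therefore at most $n^{2\ell}Y^{-1/6}$. If $O$ contains no near twins, then
$$t\binom\ell2\le\sum_wb_w(\ell-b_w)+\ell\binom\ell2\le\ell\log_2Y,$$
because $\log_2\binom\ell b\ge\min(b,\ell-b)$. So $Y\ge2^{t\ell/3}$. Summing over $O$ gives at most $\sum_{\ell\ge3}(n^32^{-t/18})^\ell\le e^{-L}$. $\square$

### 3.1 Vertices of large width.

Call $v$ *thick* if $\omega(v)>5D$, and *thin* otherwise. This depends only on the level of $v$. The next lemma holds for every realization of $\mathbf s$.

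**Lemma 5.** *If $v$ is thick and $T\in\mathcal T$, then one of the following holds.*

*(a) For some $z\ne v$, at least $D$ vertices $x$ satisfy $v\to x\to z$, and at least $D$ vertices $y$ satisfy $z\to y\to v$.*

*(b) There are $D^2$ arcs $x\to y$ with $v\to x$ and $y\to v$, such that no vertex lies in more than $D$ of them.*

**Proof.** Let $P$ and $Q$ be the sets of out-neighbors and in-neighbors of $v$. Let $P_0$ consist of the vertices of $P$ that beat at least $D$ vertices of $Q$. Let $Q_0$ consist of the vertices of $Q$ that lose to at least $D$ vertices of $P$.

Suppose both alternatives fail. Since (a) fails, each vertex of $P_0$ loses to fewer than $D$ vertices of $P$, and each vertex of $Q_0$ beats fewer than $D$ vertices of $Q$. Averaging inside these sets gives $|P_0|,|Q_0|\le2D-1$.

Put $S=(P\setminus P_0)\cup Q_0$. The arcs leaving $S$ are of four kinds:

- fewer than $D^2$ from $P\setminus P_0$ to $Q\setminus Q_0$, since (b) fails;
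- at most $2D^2$ from $P\setminus P_0$ to $P_0$;
- at most $2D^2$ from $Q_0$ to $Q\setminus Q_0$;
- at most $4D^2$ from $Q_0$ to $P_0\cup\{v\}$.

Their total number is $\sum_{x\in S}s_x-\binom{|S|}2\ge c_{|S|}$, so $c_{|S|}\le9D^2$. Also $\big||S|-s_v-\frac12\big|\le2D$. Thus $\omega(v)\le5D$, a contradiction. $\square$

**Lemma 6.** *Outside a negligible event, no thick vertex has a near twin.*

**Proof.** Fix a thick $v$, a vertex $u\ne v$, and one alternative of Lemma 5, including the vertex $z$ in case (a). It suffices to bound the probability that this alternative holds and $u,v$ are near twins. In case (a) we may assume $z\ne u$, since at least $2D$ vertices separate $z$ and $v$.

Put $R=\{v,z\}$ in case (a) and $R=\{v\}$ in case (b). The $R$-skeleton determines whether the alternative holds. If it does, choose from the skeleton a set of $D^2$ pairs $(x,y)$, with each vertex in at most $D$ pairs, such that each pair gives a directed cycle
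$$v\to x\to z\to y\to v\quad\text{in case (a)},\qquad v\to x\to y\to v\quad\text{in case (b)}.$$

On $R$-cells with more than $N_0$ vertices, let $\varphi(w)$ be the number of pairs containing $w$, divided by $D$. By Lemma 3, outside a negligible event, the number of pairs meeting a symmetric $R$-cell of that size is at most
$$D\big(2De^{-N_0/16}+16L\big)\le D^2/4 .$$
Let $\mathcal E$ be the event that the alternative and this bound hold, and that $u,v$ are near twins.

For $T\in\mathcal E$, discard the pairs just counted. Also discard the at most $tD$ pairs containing $u$ or a vertex that separates $u,v$. An operation consists of choosing a sequence of $t$ disjoint remaining pairs and reversing their cycles. The cycles are arc-disjoint, so the scores are preserved. The number of operations is at least
$$f=(3D^2/4-3tD)^t\ge(D^2/2)^t.$$
Each of the $2t$ chosen vertices has an orbit of size at most $N_0$ under $\operatorname{Aut}_RT$. So we may take $w=n^2N_0^{2t}$.

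In the resulting $T'$, fewer than $3t$ vertices separate $u,v$, and all the chosen vertices are among them. The sequence of pairs together with $T'$ determines $T$. So $b\le(3t)^{2t}$, and (2) gives
$$\Pr(\mathcal E)\le n^2\big(18N_0^2t^2/D^2\big)^t\le n^2e^{-t}.\qquad\square$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every score sequence on $n\ge3$ vertices and every $\epsilon\in(0,1)$. In all but a fraction $\epsilon$ of the isomorphism classes, every vertex of width greater than $C\ln(n/\epsilon)$ is fixed by all automorphisms.*

**Proof.** By Lemmas 4 and 6, all thick vertices are fixed outside a negligible event. Take $L=\lceil C'\ln(n/\epsilon)\rceil$ with $C'$ large, and note that $D=O(L)$. $\square$

**Corollary 2.** *If all widths exceed $C\ln(n/\epsilon)$, then $(1-\epsilon)U(\mathbf s)\le|\mathcal T|/|\Gamma|\le U(\mathbf s)$.*

**Proof.** The ratio $|\mathcal T|/|\Gamma|$ is the sum of $1/|\operatorname{Aut}T|$ over the classes. $\square$

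## 4 The algorithm

Put $W=21D$ and $K=W^2$, so $W=\Theta(L)$. A *block* is a maximal interval of vertices of width greater than $W$. The blocks and the remaining levels partition $V$ into consecutive intervals, which we call *pieces*.

**Lemma 7.** *We have $|\omega(u)-\omega(v)|\le|s_u-s_v|$. If the level of $v$ is $(k,k']$, then $c_k,c_{k'}\le\omega(v)^2$ and $k'-k\le3\omega(v)$.*

**Proof.** The first claim follows from the definition. Put $q(m)=c_m+\frac12(m-s_v-\frac12)^2$. Then $q(m)-q(m-1)=s_m-s_v$, so $q$ attains its minimum at both $k$ and $k'$. The minimum is at most $\omega(v)^2$. Both terms of $q$ are nonnegative, and the other claims follow. $\square$

Thus every boundary $k$ of a piece has $c_k\le K$. A piece that is not a block has at most $3W$ vertices, and a thin level has at most $15D$. We will build $(T,g)$ one piece at a time, from low scores to high.

### 4.1 The states at a cut.

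Consider a permutation of a set and a nonnegative integer function that is constant on its cycles. The *profile* of the function is the multiset containing one pair $(\ell,d)$ for each cycle on which it is positive, where $\ell$ is the length of the cycle and $d$ is the value. The *mass* of a profile is $\sum\ell d$, with multiplicity. Its *spread* is $\sum\ell$, taken over the distinct pairs only.

For a boundary $k$ of a piece and $z\le k$, let $d_z$ be the number of vertices above $k$ that $z$ beats. The *profile at $k$* is the profile of this function with respect to $g$. Its mass is $c_k$. Bounding the spread as well as the mass will keep the number of states polynomial.

**Lemma 8.** *For $M\ge1$, there are $e^{O(M)}$ profiles with mass at most $M^2$ and spread at most $M$.*

**Proof.** Weight each profile by $\exp(-\text{mass}/M-\text{spread})$. The number in question is at most
$$e^{2M}\prod_{\ell,d\ge1}\Big(1+\frac{e^{-\ell}}{e^{\ell d/M}-1}\Big).$$
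Since $\ln(1+x)\le\sqrt x$, the logarithm of the product is at most
$$\sum_{\ell\ge1}e^{-\ell/2}\,M\int_0^\infty(e^u-1)^{-1/2}\,du=O(M).\qquad\square$$

**Lemma 9.** *There is a constant $C_1\ge3$ such that, outside a negligible event, the profile at every boundary of a piece has spread at most $C_1W$.*

**Proof.** Fix the boundary. The $d_z$ are determined by the skeleton. Let $n_d$ be the number of $z$ with $d_z=d$. Sums below run over $d\ge1$ with $n_d\ge1$. From $\sum dn_d\le W^2$ and Hölder's inequality,
$$\sum n_d^{1/4}\le\sum_{d>W}n_d+W^{1/2}\Big(\sum_{d\le W}d^{-1/3}\Big)^{3/4}\le3W.$$

Put $m_d=N_0+16\ln n_d$. The pairs $(\ell,d)$ with $\ell\le m_d$ contribute at most $\sum m_d^2=O(\sum n_d^{1/4})=O(W)$ to the spread.

Every other pair comes from a cycle inside a symmetric cell with more than $m_d$ vertices, and these cycles are disjoint. Let $\varphi$ be the indicator of the vertices $z\le k$ with $d_z\ge1$ whose cell has more than $m_{d_z}$ vertices. By Lemma 3, outside a negligible event these pairs contribute at most $\sum n_de^{-m_d/16}+16L\le3W+16L$. $\square$

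Call a profile *small* if it has mass at most $K$ and spread at most $C_1W$. The number $\Sigma$ of small profiles is $e^{O(L)}$. Submultisets of small profiles are small, so the small profiles can be listed in time $e^{O(L)}$ by adding one pair at a time. A profile of mass at most $K$ is automatically small if all its lengths are 1, or if it comes from a set of at most $3W$ vertices.

### 4.2 Adding one piece.

A *filling* of a piece $I=(k,k']$ consists of:

- a tournament $T_I$ on $I$;
- an automorphism $g_I$ of $T_I$, required to be the identity if $I$ is a block;
- two $g_I$-invariant nonnegative integer functions $a,b$ on $I$, each with sum at most $K$, such that every $y\in I$ has outdegree $s_y-k+a_y-b_y$ in $T_I$.

Here $a_y$ stands for the number of vertices below $I$ that beat $y$, and $b_y$ for the number of vertices above $I$ that $y$ beats. The *type* of the filling is the pair $(\alpha,\beta)$ of profiles of $a$ and $b$. Both are small. Let $F_I(\alpha,\beta)$ be the number of fillings of this type.

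Suppose a tournament and an automorphism have been built on $\{1,\dots,k\}$. Let $d_z\ge0$ be the number of wins that $z$ still needs, and let $\xi$ be the profile of $d$. A *link* to a filling of $I$ is a set of arcs from $\{1,\dots,k\}$ to $I$ with three properties:

- it is invariant under the combined permutation;
- each $y\in I$ receives exactly $a_y$ arcs;
- each $z\le k$ sends at most $d_z$ arcs.

All other edges between the two sets are directed out of $I$. Let $J(\xi,\alpha,\eta)$ be the number of links after which the remaining needs of $1,\dots,k$ have profile $\eta$. This number depends only on the three profiles. The needs of $1,\dots,k'$ then have profile $\eta+\beta$, the multiset union.

Let the pieces be $I_1,\dots,I_r$. A *schedule* is a sequence $(\alpha_i,\beta_i,\eta_i)_{i\le r}$ such that the profiles $\xi_i=\eta_i+\beta_i$ are small and $\xi_r$ is empty. Let $\xi_0$ be empty as well.

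Consider the pairs $(T,g)\in\Omega$ in which $g$ is the identity on the blocks and all boundary profiles are small. Each decomposes uniquely into fillings and links, and so has a schedule. Conversely, fillings and links chosen according to a schedule produce such a pair. The number of pairs with a given schedule is therefore exactly
$$\prod_{i=1}^rJ(\xi_{i-1},\alpha_i,\eta_i)\,F_{I_i}(\alpha_i,\beta_i).\tag{3}$$

**Lemma 10.** *All factors of (3), other than the $F_I$ for blocks $I$, can be computed exactly in time $e^{O(L)}$. The objects they count can be generated uniformly in the same time.*

**Proof.** We construct the objects one cycle at a time. In each case the number of ways to continue depends only on a state with $e^{O(L)}$ values. Dynamic programming then gives the counts, and making each choice in proportion to its number of completions gives a uniform object.

For links, process the cycles with positive need in a fixed order. The state consists of the profile of the unmet part of $a$ and the submultiset of $\eta$ produced so far. Both are small. The arcs leaving a cycle are determined by the out-neighborhood in $I$ of one of its vertices.

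If $I$ is not a block, we try all of its at most $2^{3W}$ subsets as this out-neighborhood and discard inconsistent ones. If $I$ is a block, all vertices of the cycle have the same out-neighborhood. Its effect depends only on how many vertices it contains with each unmet value. These numbers describe a submultiset of a small profile, and the number of subsets realizing them is a product of binomial coefficients.

For fillings of a level with at most $3W$ vertices, run through the cycle types of $g_I$, each weighted by its number of permutations. Build $T_I$ by adding one cycle at a time, trying at most $2^{3W}$ out-neighborhoods for one vertex of the new cycle. The state is the profile of the function "current outdegree plus one". It has mass at most $(3W)^2$ and spread at most $3W$, so Lemma 8 applies.

Then pass through the cycles again and choose the value of $a$ on each. This determines $b$, by a rule that is the same for all cycles because the score is constant on $I$. In this pass we also record the parts of $\alpha$ and $\beta$ produced so far. $\square$

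### 4.3 Estimating the blocks.

It remains to estimate $F_B(\alpha,\beta)$ for a block $B=(k,k']$. We can do this for types that occur often enough in a labeled problem. The danger is that symmetries outside $B$ might favor types that are rare in every such problem. For instance, when $B$ is fixed pointwise, all vertices of an orbit must beat the same vertices of $B$. The next lemma limits this effect.

**Lemma 11.** *Outside a negligible event, at most $100L$ moved vertices below $B$ beat a vertex of $B$, and at most $100L$ moved vertices above $B$ lose to a vertex of $B$.*

**Proof.** Reversing all arcs and the order of the vertices preserves widths, so it suffices to prove the first claim.

Put $N_1=\lceil16\ln K\rceil$, which is at least $N_0$ as $L$ is large. Call a vertex *bad* if it lies in a symmetric cell with more than $N_1$ vertices. By Lemma 3, a set of at most $K$ vertices determined by the skeleton contains at most $17L$ bad vertices, outside a negligible event. We apply this in two ways.

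First, call $z\le k$ a *tail* if it beats a vertex above $k$. There are at most $K$ tails, so at most $17L$ of them are bad.

Second, take an arc $z\to y$ with $z\le k$ thin and $y\in B$. Lemma 7 gives $s_y-s_z>16D$, so more than $16D$ vertices $x$ satisfy $y\to x\to z$. More than $D$ of them lie outside the level of $z$. The thin ones among these are determined by the skeleton, as the relevant arcs join different levels. Apply the bound to the first $D$ thin ones, or to all of them if there are fewer. We obtain at least $D-17L\ge D/2$ such vertices $x$, outside the level of $z$, each either thick or not bad. Call them *usable* for $z\to y$.

Let $\mathcal E$ be the event that all these bounds hold and all thick vertices are fixed, but more than $100L$ moved tails beat a vertex of $B$. It suffices to bound $\Pr(\mathcal E)$.

*The operations.* Put $j=\lceil2L/\ln L\rceil$. Since $N_1=(32+o(1))\ln L$, we have $jN_1\le83L$. For $T\in\mathcal E$ we can therefore select, by a fixed rule, moved vertices $z_1,\dots,z_j\le k$ in different cells of size at most $N_1$, and arcs $z_i\to y_i$ with $y_i\in B$. Select two further vertices $z_i',z_i''$ in the orbit of $z_i$. They lie in the same thin cell as $z_i$, and they also beat $y_i$, since $y_i$ is fixed.

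For each $i$ and each $z\in\{z_i',z_i''\}$, choose a vertex $x$ usable for $z\to y_i$, and reverse the triangle $z\to y_i\to x\to z$. We require the $2j$ vertices $x$ to be distinct and to avoid all selected vertices. The triangles are then arc-disjoint, and the number of operations is at least
$$f=(D/2-6j)^{2j}\ge(D/4)^{2j}.$$
Each $y_i$ is fixed, and the other $4j$ vertices of the triangles have orbits of size at most $N_1$. So we may take $w=N_1^{4j}$.

*Recovering $T$ from $T'$.* No arc inside a thin level has changed, so $T$ and $T'$ have the same thin cells. No arc at any $z_i$ has changed, so the $z_i$ are among the at most $K$ tails of $T'$. There are thus at most $\binom KjN_1^{2j}$ possibilities for the triples $(z_i,z_i',z_i'')$.

Take $z\in\{z_i',z_i''\}$. In $T$, the vertices $z$ and $z_i$ have the same arc to each fixed vertex and equally many out-neighbors in each cell. The operation removes $y_i$ from the out-neighborhood of $z$ and adds $x$. Hence $y_i$ is the only thick vertex beaten in $T'$ by $z_i$ and not by $z$.

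If some thick vertex is beaten by $z$ and not by $z_i$, it is $x$. Otherwise $x$ lies in the only thin cell where $z$ has more out-neighbors than $z_i$. If this cell has at most $N_1$ vertices, there are at most $N_1$ possibilities for $x$. If it is larger, then it is not symmetric, because $x$ is usable. All its vertices were then fixed in $T$, and $x$ is its only vertex separating $z$ and $z_i$ in $T'$.

Thus $b\le\binom KjN_1^{4j}$. Since $K/D^2$ is constant and $L$ is large, (2) gives
$$\Pr(\mathcal E)\le\Big(\frac{16eKN_1^8}{jD^2}\Big)^j\le L^{-j/2}\le e^{-L}.\qquad\square$$

We now define the labeled problems. Let $\lambda=(\lambda_1,\dots,\lambda_p)$ and $\rho=(\rho_1,\dots,\rho_q)$ be integer partitions, possibly empty, with sums at most $K$. We regard them as profiles whose lengths are all 1. Take the complete graph on $B$, and join new vertices $u_1,\dots,u_p,v_1,\dots,v_q$ to all of $B$. Let $\mathcal O(\lambda,\rho)$ be the set of orientations in which:

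- $u_i$ has outdegree $\lambda_i$;
- $v_i$ has indegree $\rho_i$;
- each $y\in B$ has outdegree $s_y-k+p$.

Such an orientation gives a filling of $B$, where $a_y$ counts the $u_i$ that beat $y$ and $b_y$ counts the $v_i$ that $y$ beats. Every filling of type $(\alpha,\beta)$ arises from exactly $J(\lambda,\alpha,\emptyset)J(\rho,\beta,\emptyset)$ orientations, since each factor counts $(0,1)$-matrices with given margins. So the number of orientations of that type is
$$J(\lambda,\alpha,\emptyset)\,J(\rho,\beta,\emptyset)\,F_B(\alpha,\beta).\tag{4}$$

Put $\delta=\Sigma^{-2}3^{-101L}=e^{-O(L)}$. Call a type *visible* if it accounts for at least a fraction $\delta$ of some nonempty $\mathcal O(\lambda,\rho)$.

**Lemma 12.** *Outside a negligible event, the filling that $T$ induces on $B$ has a visible type.*

**Proof.** Condition on $T-B$. This determines how many vertices of $B$ each lower vertex beats, and how many each higher vertex loses to. Let $E$ be the set of vertices for which this number is positive. These numbers form partitions $\lambda$ and $\rho$ with sums at most $K$. The possible tournaments $T$ correspond bijectively to $\mathcal O(\lambda,\rho)$.

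The number $A=|\operatorname{Aut}_{B\cup E}T|$ is the same for all these tournaments, and $|\operatorname{Aut}T|\ge A$. Suppose all vertices of $B$ are fixed and at most $200L$ vertices of $E$ are moved. Then $\operatorname{Aut}T$ acts on the subtournament formed by the moved vertices of $E$, with kernel $\operatorname{Aut}_{B\cup E}T$. By (A), $|\operatorname{Aut}T|\le3^{100L}A$.

At most a fraction $\Sigma^2\delta$ of $\mathcal O(\lambda,\rho)$ has a type that is not visible. So the conditional probability that the supposition holds and the type is not visible is at most $3^{100L}\Sigma^2\delta=3^{-L}$. By Lemmas 4, 6 and 11, the supposition fails only on a negligible event. $\square$

### 4.4 Generating and counting.

**Theorem 3.** *There are randomized algorithms that, given any score sequence $\mathbf s$ on $n$ vertices and any $\epsilon\in(0,1)$, run in time polynomial in $n$ and $1/\epsilon$ and do the following.*

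1. *Output a number that lies between $(1-\epsilon)U(\mathbf s)$ and $(1+\epsilon)U(\mathbf s)$ with probability at least $3/4$.*
2. *Output a tournament with score sequence $\mathbf s$ whose isomorphism class is within variation distance $\epsilon$ of uniform.*

**Proof.** The case $n\le2$ is trivial. Take $L=\lceil C'\ln(n/\epsilon)\rceil$, with $C'$ so large that all the negligible events above have total probability at most $\epsilon/10$. Then $e^{O(L)}$ is polynomial in $n/\epsilon$. Put $\gamma=\epsilon/(100n)$.

*The blocks.* Orientations with prescribed outdegrees reduce to perfect matchings, as in Mihail and Winkler [16]. Put the edges on one side. On the other, put as many copies of each vertex as its prescribed outdegree, each joined to the incident edges. Every orientation corresponds to the same number of perfect matchings, namely the product of the factorials of the outdegrees. So we can test whether $\mathcal O(\lambda,\rho)$ is empty, and (C) lets us count it approximately and sample from it.

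For each block and each nonempty $\mathcal O(\lambda,\rho)$, estimate its size within a factor $1\pm\gamma$. By sampling, estimate the frequency of every type in it within an additive error $\gamma\delta/4$. By Hoeffding's inequality, polynomially many samples make all estimates correct with probability at least $1-\epsilon/100$. Assume that they are.

Retain a type if its estimated frequency is at least $\delta/2$ for some $(\lambda,\rho)$. All visible types are retained. A retained type has true frequency at least $\delta/4$ for that $(\lambda,\rho)$, so (4) gives an estimate $\widetilde F_B(\alpha,\beta)$ within a factor $(1\pm\gamma)^2$ of $F_B(\alpha,\beta)$. We can also generate a uniform filling of this type, by sampling from $\mathcal O(\lambda,\rho)$ until the type appears. For the other types, put $\widetilde F_B=0$.

*Counting.* Let $\Omega^*$ be the set of pairs in which $g$ is the identity on the blocks, all boundary profiles are small, and all block types are retained. By Lemmas 4, 6, 9 and 12,
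$$|\Omega^*|\ge(1-\epsilon/10)|\Omega|.$$
Give each schedule the weight (3), with $\widetilde F_B$ in place of $F_B$. There are at most $n$ blocks, so this weight is within a factor $1\pm\epsilon/10$ of the number of members of $\Omega^*$ with that schedule.

The total weight $Z$ is computed by dynamic programming over the states $(i,\xi_i)$. There are at most $(n+1)\Sigma$ states, each with at most $\Sigma^3$ transitions, and Lemma 10 supplies the remaining factors. By (1), $Z/|\Gamma|$ is the required estimate.

*Generating.* Use the same table to draw a schedule with probability proportional to its weight. Then choose its fillings and links uniformly, piece by piece, and output $T$. Every member of $\Omega^*$ has probability within a factor $1\pm\epsilon/4$ of $1/|\Omega^*|$. Allowing for incorrect estimates, the pair is within variation distance $\epsilon/2$ of uniform on $\Omega$.

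Finally, cut off the rejection steps after polynomially many trials, and output an arbitrary member of $\mathcal T$ if any step fails. The cutoffs, the sampling errors in (C), and the rounding of probabilities add at most $\epsilon/2$, at polynomial cost. Since a uniform pair has a uniform class, the theorem follows. $\square$

## 5 Conclusion

The exponent in Theorem 3 is very large, and we have not tried to reduce it. The running time of the generator is polynomial in $1/\epsilon$; we have not obtained a polynomial in $\log(1/\epsilon)$. Exactly uniform generation in expected polynomial time also remains open here.

Our algorithm is not a walk on the interchange graph of isomorphism classes studied in [8]. It would be interesting to know whether that walk mixes rapidly for every score sequence, as its labeled counterpart does [15].

One can ask the same questions for unlabeled graphs and bipartite graphs with arbitrary degrees. Our proof uses two special features of tournaments. Their automorphism groups have odd and at most exponential order, and a thin vertex lies next to a cut crossed by few arcs from below. A graph can have many vertices of low degree attached to a few of high degree, and this seems to need a different idea.

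## A Appendix: The logarithm is needed

We construct score sequences in which every width is $\Omega(\log n)$, yet almost every realization has a nontrivial automorphism. So the order of the threshold in Theorem 1 cannot be lowered.

Consider the labeled tournaments on $N$ vertices in which $1,2,3$ form a directed triangle and have identical arcs to all other vertices. They make up a fraction $4^{2-N}$ of all tournaments, and each has an automorphism of order 3. By Chernoff's bound, almost all of them have every score within $N^{2/3}$ of $N/2$. By averaging, for large $N$ there is a score sequence in this range for which at least a fraction $4^{-N}$ of the labeled realizations have a nontrivial automorphism.

Stack $5^N$ copies of this sequence, each beating all earlier copies, so that $n=N5^N$. Suppose $|m-s_v-\frac12|<N/4$. Then the cut at $m$ splits the copy containing $v$ after $m'$ of its vertices, where $\frac14-o(1)\le m'/N\le\frac34+o(1)$. Hence
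$$c_m\ge\tfrac12m'(N-m')-N^{5/3}\ge N^2/16 .$$
Every width is therefore at least $N/4=\Omega(\log n)$.

In a uniform labeled realization the copies are independent. The probability that there is no nontrivial automorphism is thus at most $(1-4^{-N})^{5^N}$, which tends to zero. Weighting by $|\operatorname{Aut}T|$ can only decrease this probability, so the same holds for a uniform isomorphism class.
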